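\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\stir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KT}{\mathtt{KT}}
\newcommand{\SF}{\mathtt{SF}}
\newcommand{\Oset}{\cO^{\mathrm{set}}_k}
\newcommand{\OKT}{\cO^{\KT}_\epsilon}
\newcommand{\Dset}{D_{\mathrm{set}}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}

\title{The Largest Domains for Asynchronous Preference Aggregation}
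\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed preference aggregation, $n$ processes each start with a ranking of $m$ alternatives, and up to $t$ of them may crash. The correct processes must decide rankings that preserve every comparison they all share. Their decisions must take at most $k$ values, or lie within distance $\epsilon$ of one another. Wood, Mendes, and Pulaj showed that cyclic patterns in the input domain obstruct both tasks.

We ask how many strict rankings a domain can contain if these tasks are to have deterministic asynchronous algorithms. For $k\le t$ and $n>(k+1)t$, the answer for $k$-set agreement is exactly the sum of Stirling numbers $\sum_{i<k}\stir{m}{m-i}$, attained by Euclidean preferences in dimension $k-1$. For $\epsilon$-agreement in the Kendall tau metric, the answer is $(\Theta(\epsilon/t))^m$ whenever $t\le\epsilon\le t^2/6$, $m\ge t$, and $n>2\epsilon+t$. For fixed $t$ and $\epsilon$ and any $n>3t$, it is polynomial in $m$ if $\epsilon\le t/2$, and at least exponential if $\epsilon\ge t/2+\sqrt{t\ln(2t)}$. Our upper bounds hold for any number of processes.
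\end{abstract}

\section{Introduction}\label{Sec:Intro}

A classical way around the paradoxes of voting is to restrict the rankings that voters may submit. Majority rule has no cycles on single-peaked preferences, for example. The price of such a restriction is lost expressiveness, and a long line of work measures this price by asking how large a domain without majority cycles can be \cite{fishburn,raz,karpov}.

Wood, Mendes, and Pulaj \cite{wmp} studied preference aggregation among processes that may crash. They require unanimity on the correct processes, and they relax consensus to $k$-set or $\epsilon$-approximate agreement. Their impossibility theorem applies to any input domain that contains a suitable cyclic profile. With $n$ asynchronous processes, $t$ faults, and $m$ alternatives, such a profile can exist only if $n\le(m+1)t$.

This suggests an extremal question that appears not to have been asked: \emph{how large can a domain be if its preferences can be aggregated asynchronously?} The answer is governed by a topological obstruction, which persists however many processes take part. All of our results concern strict preferences and deterministic algorithms. Our contributions are as follows.
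\begin{enumerate}
\item For $k$-set aggregation with $k\le t$ and $n>(k+1)t$, Theorem~\ref{Thm:set} gives the exact answer,
\[
\stir{m}{m}+\stir{m}{m-1}+\dots+\stir{m}{m-k+1}.
\]
The spatial model of voting in dimension $k-1$ is therefore a largest solvable domain.

\item For $\epsilon$-approximate aggregation in the Kendall tau metric, Theorem~\ref{Thm:approx} shows that the answer is $(\Theta(\epsilon/t))^m$, with absolute constants, when $t\le\epsilon\le t(t+2)/6$, $m\ge t$, and $n>2\epsilon+t$.

\item For fixed $t$ and $\epsilon$ and any $n>3t$, Theorem~\ref{Thm:poly} shows that the answer is either $\Theta(m^{2\delta})$ for an integer $\delta$, or at least $2^{\floor{m/2}}$. The change occurs at $\epsilon=t/2+O(\sqrt{t\ln(2t)})$. For integers $1\le\epsilon\le t/2$, the degree $2\delta$ is $4\epsilon-O(\sqrt{\epsilon\ln(4\epsilon)})$.
\end{enumerate}

Section~\ref{Sec:Background} fixes notation and states the known results that we use. Section~\ref{Sec:Init} relates algorithms to continuous maps. Section~\ref{Sec:Count} shows that large domains contain two kinds of patterns. Section~\ref{Sec:Main} shows that these patterns prevent agreement, gives matching constructions, and ends with the main theorems. We discuss earlier work in Section~\ref{Sec:Related}.

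\section{Background}\label{Sec:Background}

We write $[j]\triangleq\{1,\dots,j\}$. The system consists of $n$ deterministic processes that communicate by asynchronous message passing. At most $t$ of them crash, where $1\le t<n$.

\subsection{Preferences and Tasks}

Let $X$ be a set of $m\ge2$ alternatives, and let $L(X)$ be the set of linear orders on $X$, called \emph{preferences}. A \emph{domain} is a nonempty set $W\subseteq L(X)$. The position of $a$ in $R$, counted from the top, is $\rank_R(a)\in[m]$. The \emph{Kendall tau} distance $\KT(R,S)$ counts the unordered pairs that $R$ and $S$ order differently. The \emph{Spearman footrule} is $\SF(R,S)\triangleq\sum_a|\rank_R(a)-\rank_S(a)|$. Throughout, $k$ and $\epsilon$ are positive integers.

\begin{definition}[Unanimity Set]
For nonempty $\sigma\subseteq L(X)$, let $U(\sigma)$ be the set of $S\in L(X)$ such that $a\succ_S b$ whenever $a\succ_R b$ for all $R\in\sigma$.
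\end{definition}

\begin{definition}[Preference Aggregation \cite{wmp}]
Each process has an input in $W$. Each correct process must decide a member of $U(\sigma)$, where $\sigma$ is the set of inputs of the \emph{correct} processes. In \emph{$k$-set aggregation}, the correct processes decide at most $k$ distinct preferences. In \emph{$\epsilon$-approximate aggregation}, any two of their decisions are at distance at most $\epsilon$.
\end{definition}

\begin{definition}[Largest Domain]
Given $m,n,t$, let $\Dset(k)$ be the largest size of a domain on which $k$-set aggregation is solvable. Define $D_{\KT}(\epsilon)$ and $D_{\SF}(\epsilon)$ in the same way for $\epsilon$-approximate aggregation in the two metrics.
\end{definition}

The unsigned Stirling number of the first kind $\stir{m}{m-i}$ is the coefficient of $z^i$ in $\prod_{j=1}^{m-1}(1+jz)$. Put
\[
E(m,d)\triangleq\sum_{i=0}^{d}\stir{m}{m-i}.
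\]
For fixed $d$ we have $E(m,d)=\Theta(m^{2d})$.

Place the alternatives at distinct points of $\R^d$. A point that lies on none of their perpendicular bisectors ranks them by distance, nearest first. The preferences obtained in this way form a \emph{$d$-dimensional Euclidean domain}.

\begin{theorem}[Good--Tideman \cite{good}; see also \cite{zaslavsky}]\label{Thm:GT}
For a generic placement of $m$ alternatives in $\R^d$, the Euclidean domain has exactly $E(m,d)$ members.
\end{theorem}

\subsection{Topology and Computability}

We identify a simplicial complex $K$ with its geometric realization, and write $K[V]$ for the subcomplex induced on a vertex set $V$. A complex is \emph{$j$-connected} if it is nonempty and every map into it from a sphere of dimension at most $j$ extends to the ball. It is \emph{flag} if its simplices are the cliques of a graph.

A \emph{colorless task} consists of finite complexes $\cI$ and $\cO$ and an inclusion-preserving assignment of a subcomplex $\Gamma(\sigma)\subseteq\cO$ to each simplex $\sigma\in\cI$. If the inputs of the participating processes, correct or not, form $\sigma$, then the decisions must form a simplex of $\Gamma(\sigma)$.

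\begin{theorem}[{\cite[Chapter 5]{hkr}}]\label{Thm:ACT}
If a colorless task is solvable in our system, then there is a continuous map $f$ from the $t$-skeleton of $\cI$ to $\cO$ with $f(\sigma)\subseteq\Gamma(\sigma)$ for every simplex $\sigma$ of that skeleton. The converse holds if $n>2t$.
\end{theorem}

This is usually stated for read-write memory, which simulates message passing for every $t<n$ and is simulated by it when $n>2t$ \cite{abd}. We also need a connectivity criterion of Chudnovsky and Meshulam (see \cite{meshulam,bg}), whose short proof we recall.

\begin{lemma}\label{Lem:flag}
Let $K$ be a nonempty finite flag complex and let $j\ge-1$. If every set of at most $2j+2$ vertices lies in the closed neighborhood of some vertex, then $K$ is $j$-connected.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=-1$ being trivial. Cover $K$ by the closed stars of its vertices, which are contractible. The intersection of $i$ stars, where $2\le i\le j+2$, is the flag complex on the common closed neighborhood of their centers. Any $2(j-i+1)+2$ of its vertices, together with the $i$ centers, number at most $2j+2$. They therefore lie in the closed neighborhood of a vertex, which itself belongs to the intersection. By induction the intersection is $(j-i+1)$-connected. The nerve of the cover contains every set of at most $j+2$ stars, so it is $j$-connected. The nerve theorem \cite[Theorem 10.6]{bjorner} says that under these conditions $K$ is $j$-connected.
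\end{proof}

\section{Initial Observations}\label{Sec:Init}

Preference aggregation is not a colorless task, because unanimity refers only to the correct processes. In this section we show that one round of communication removes the difference on suitable domains.

Let $\cI_t(W)$ be the complex of subsets of $W$ with at most $t+1$ members. Let $\Oset$ be the complex of subsets of $L(X)$ with at most $k$ members, and let $\OKT$ be the flag complex of subsets of Kendall tau diameter at most $\epsilon$. We use $\cO$ for either of these. A point of $\cO$ is a probability distribution on $L(X)$ whose support meets the agreement condition.

\begin{definition}[Decision Map]
A \emph{decision map} for $W$ into $\cO$ is a continuous map $f:\cI_t(W)\to\cO$ such that $f(\sigma)\subseteq\cO[U(\sigma)]$ for every simplex $\sigma$.
\end{definition}

\begin{definition}[Helly Domain]
Say that $R$ \emph{satisfies} the ordered pair $(a,b)$ if $a\succ_R b$. For $h\ge1$, a domain $W$ is \emph{$h$-Helly} if the following holds for every set $P$ of ordered pairs: if each subset of $P$ of size at most $h$ is satisfied by some member of $W$, then so is $P$.
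\end{definition}

\begin{proposition}\label{Prop:maps}
If an aggregation task is solvable on $W$, then $W$ has a decision map into the corresponding complex $\cO$. The converse holds if $W$ is $h$-Helly and $n>(h+1)t$.
\end{proposition}
\begin{proof}
Consider the colorless task in which $\cI$ is the full simplex on $W$ and $\Gamma(\sigma)=\cO[U(\sigma)]$.

Take a finite execution of an aggregation algorithm whose participants have input set $\sigma$. Give the other processes inputs from $\sigma$. By asynchrony, the execution extends to one in which every process is correct. The decisions already made therefore form a simplex of $\Gamma(\sigma)$. So the algorithm solves the colorless task, and Theorem~\ref{Thm:ACT} gives a decision map.

Conversely, a decision map gives an algorithm for the colorless task, since $n>2t$. We precede it by one round. Each process broadcasts its input and waits for $n-t$ inputs. It forms the set $P$ of ordered pairs satisfied by all but at most $t$ of them. Since $n-t>ht$, any $h$ pairs in $P$ are satisfied by a common received input. The process chooses a member of $W$ satisfying $P$, and runs the colorless algorithm on this new input. A pair satisfied by all correct inputs belongs to the set $P$ of every process that completes the round. It is therefore satisfied by all new inputs, and hence by all decisions.
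\end{proof}

\section{Shattering and Splitting in Large Domains}\label{Sec:Count}

We now describe two patterns that a large domain cannot avoid. Both proofs bound the dimension of a space of functions, as in the algebraic proofs of the Sauer--Shelah lemma \cite{smolensky,gurvits}.

\begin{definition}[Shattered Pairs]
A domain \emph{shatters} $d$ unordered pairs of alternatives if each of the $2^d$ ways of orienting them occurs in some member of the domain.
\end{definition}

The second half of the next proof is the straightening argument of Varchenko and Gelfand \cite{vg}, specialized to linear orders.

\begin{lemma}\label{Lem:stirling}
If $W$ shatters no $d+1$ pairs, then $|W|\le E(m,d)$.
\end{lemma}
\begin{proof}
Identify $X$ with $[m]$. For $a<b$, let $x_{ab}:W\to\{0,1\}$ be the indicator of $a\succ b$. Every real function on $W$ is a multilinear polynomial in these variables.

For any $d+1$ pairs, some orientation is missing from $W$. The corresponding product of factors $x_{ab}$ or $1-x_{ab}$ vanishes on $W$. This expresses the product of the $d+1$ variables through terms of lower degree. Hence the monomials of degree at most $d$ span $\R^W$.

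For $a<b<c$, transitivity gives $x_{ab}x_{bc}(1-x_{ac})+(1-x_{ab})(1-x_{bc})x_{ac}=0$, that is,
\[
x_{ac}x_{bc}=x_{ab}x_{bc}-x_{ab}x_{ac}+x_{ac}.
\]
Apply this identity, followed by $x^2=x$, to any monomial in which two variables have the same second index. The degree does not rise, and the sum of the second indices falls. So $\R^W$ is spanned by the monomials of degree at most $d$ whose second indices are distinct. There are $c-1$ variables with second index $c$, so there are $\stir{m}{m-i}$ such monomials of degree $i$.
\end{proof}

\begin{definition}[Split Family]
A domain $W$ \emph{splits} disjoint nonempty sets $A_1,\dots,A_g\subseteq X$ if, for every choice of subsets $T_i\subseteq A_i$, some $R\in W$ ranks all of $T_i$ above all of $A_i\setminus T_i$ for every $i$ simultaneously.
\end{definition}

A split family remains split if we delete some of its sets or shrink them. To find such families we use Pollard's notion of shattering by thresholds \cite{pollard}. Let $F\subseteq\Z^A$ be finite and nonempty, and let $F|_Y$ be its projection to $Y\subseteq A$. Call $Y$ \emph{free} if there is $\theta\in\Z^Y$ such that $F|_Y$ meets each orthant
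\[
\{x: x_a\le\theta_a\text{ for }a\in T,\ \ x_a>\theta_a\text{ for }a\in Y\setminus T\},\qquad T\subseteq Y.
\]
The empty set is free.

\begin{lemma}\label{Lem:span}
We have $|F|\le\sum_{Y\text{ free}}\bigl|F|_Y\bigr|$.
\end{lemma}
\begin{proof}
Let $V_Y$ be the space of real functions on $F$ that depend only on the coordinates in $Y$. Its dimension is $\bigl|F|_Y\bigr|$. We show that $V_Y=\sum_{a\in Y}V_{Y\setminus\{a\}}$ unless $Y$ is free. By induction, $V_A$ is then the sum of the spaces $V_Y$ with $Y$ free, which proves the lemma.

Suppose the equality fails. Then some nonzero function $\phi$ on $F|_Y$ is orthogonal to every function on $F|_Y$ that ignores a coordinate. Extend $\phi$ by zero to $\Z^Y$. It sums to zero along every axis-parallel line. Let $\theta$ be a minimal point of its support in the coordinatewise order. The sum of $\phi$ over the orthant with $T=Y$ is $\phi(\theta)\ne0$. Removing an element from $T$ negates the sum, since the two orthants together are a union of axis-parallel lines. Thus every orthant meets $F|_Y$, and $Y$ is free.
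\end{proof}

We apply this to rank vectors at a sequence of coarser and coarser resolutions. Each step halves the number of alternatives that need to be considered.

\begin{lemma}\label{Lem:splitcount}
Suppose that every family split by $W$ satisfies $\sum_i|A_i|^2\le B$. Then
\[
|W|\le\bigl(16\ceil{4B/m}\bigr)^m.
\]
\end{lemma}
\begin{proof}
For $j\ge0$ put $b_j\triangleq4^j\ceil{4B/m}$, and define
\[
F_j\triangleq\bigl\{(\ceil{\rank_R(a)/b_j})_{a\in X}:R\in W\bigr\},
\qquad
\psi_j\triangleq\max_{|A|\le m/2^j}\bigl|F_j|_A\bigr|.
\]
Suppose $Y$ is free for $F_j$, with thresholds $\theta$. Each $a\in Y$ occurs on both sides of its threshold, so $1\le\theta_a<m/b_j$. Group the elements of $Y$ by their thresholds. This gives at most $m/b_j$ sets, and $W$ splits them. By the Cauchy--Schwarz inequality,
\[
|Y|^2\le\frac{m}{b_j}\,B\le\frac{m^2}{4^{j+1}}.
\]
Thus $|Y|\le m/2^{j+1}$. Each coordinate value at resolution $b_{j+1}$ comes from at most four values at resolution $b_j$, so $\bigl|F_j|_Y\bigr|\le4^{m/2^{j+1}}\psi_{j+1}$.

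Now apply Lemma~\ref{Lem:span} to $F_j|_A$, where $|A|\le m/2^j$. There are at most $2^{m/2^j}$ choices of $Y\subseteq A$, so
\[
\psi_j\le 2^{m/2^j}\,4^{m/2^{j+1}}\,\psi_{j+1}=4^{m/2^j}\psi_{j+1}.
\]
Since $\psi_j=1$ for large $j$, we get $|F_0|=\psi_0\le4^{2m}$. Finally, $|W|\le b_0^m|F_0|$.
\end{proof}

\section{Extremal Domains in Asynchronous Systems}\label{Sec:Main}

We first show that each of the two patterns forces disagreement. We then construct large solvable domains, and combine the two sides.

\subsection{Impossibilities}

\begin{lemma}\label{Lem:cube}
Suppose $W$ shatters $d$ pairs, where $1\le d\le t$. If $W$ has a decision map into $\Oset$, then $k>d$. If it has one into $\OKT$, then $\epsilon>d/2$.
\end{lemma}
\begin{proof}
Record the orientations of the $d$ pairs by a map $\pi:L(X)\to\{0,1\}^d$, and extend it linearly to $\pi:\cO\to[0,1]^d$. For each $z\in\{0,1\}^d$ choose $R_z\in W$ with $\pi(R_z)=z$. Triangulate $[0,1]^d$ without new vertices. Since $d\le t$, the assignment $z\mapsto R_z$ defines a simplicial map $\iota:[0,1]^d\to\cI_t(W)$.

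Let $f$ be the decision map. By unanimity, $\pi\circ f\circ\iota$ sends each face of the cube into itself. Its restriction to the boundary is therefore homotopic to the identity along straight lines, and so the map is onto.

The set $\pi(\Oset)$ is a finite union of polytopes of dimension at most $k-1$. This proves the first claim. For the second, take a distribution $\mu\in\OKT$ that $\pi$ sends to the center of the cube. Two independent samples from $\mu$ disagree on each of the $d$ pairs with probability $1/2$. Their expected distance is thus at least $d/2$. It is less than $\epsilon$, because the samples are always within $\epsilon$ and coincide with positive probability.
\end{proof}

A split set of size $s$ uses only $s-1$ of the $t$ available dimensions, but it forces disagreement of order $s^2$.

\begin{lemma}\label{Lem:split}
Suppose $W$ has a decision map into $\OKT$ and splits sets $A_1,\dots,A_g$ of sizes $s_1,\dots,s_g$. If $\sum_i(s_i-1)\le t$, then $\sum_i(s_i^2-1)<6\epsilon$.
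\end{lemma}
\begin{proof}
Let $P$ be the product of the probability simplices on $A_1,\dots,A_g$. Its dimension is at most $t$, and its faces correspond to tuples $T=(T_1,\dots,T_g)$ of nonempty subsets $T_i\subseteq A_i$. For each face choose $R_T\in W$ that ranks $T_i$ above $A_i\setminus T_i$ for all $i$. This defines a simplicial map from the barycentric subdivision of $P$ to $\cI_t(W)$. Composing it with the decision map gives a distribution $\mu_x\in\OKT$ that depends continuously on $x\in P$. For $a\in A_i$, let $y_a(x)$ be the expected rank of $a$ \emph{within $A_i$} under $\mu_x$.

We find a point at which these expected ranks are constant on each $A_i$. By Brouwer's theorem, some $x\in P$ is the nearest point of $P$ to $x+y(x)$. This $x$ maximizes $\langle y(x),\cdot\rangle$ over $P$. In other words, if $b\in A_i$ and $x_b>0$, then $y_b(x)=\max_{a\in A_i}y_a(x)$.

Suppose that $x_a=0$ for some $a\in A_i$. Let $T^0\subset\dots\subset T^l$ be the chain of faces whose simplex contains $x$ in its relative interior. Choose $b\in T^0_i$. Every set $T^j_i$ contains $b$ and omits $a$, so every $R_{T^j}$ ranks $b$ above $a$. By unanimity, $y_b(x)<y_a(x)$. This is impossible, since $x_b>0$. Hence all coordinates of $x$ are positive, and $y(x)$ is constant on each $A_i$.

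Fix one set $A_i$, of size $s$. For $a,b\in A_i$ put $e_{ab}\triangleq\mu_x(a\succ b)-\mu_x(b\succ a)$. Every expected rank equals $(s+1)/2$, which means that $\sum_b e_{ab}=0$ for each $a$. Transitivity gives $|e_{ab}+e_{bc}+e_{ca}|\le1$. Summing over unordered triples and expanding, we obtain
\[
\binom s3\ \ge\sum_{\{a,b,c\}}(e_{ab}+e_{bc}+e_{ca})^2
= s\sum_{\{a,b\}}e_{ab}^2-\sum_a\Bigl(\sum_b e_{ab}\Bigr)^2
= s\sum_{\{a,b\}}e_{ab}^2 .
\]
(This estimate is a form of Daniels' inequality \cite{daniels}.) The expected number of pairs in $A_i$ on which two independent samples from $\mu_x$ disagree is therefore
\[
\sum_{\{a,b\}}\frac{1-e_{ab}^2}{2}\ \ge\ \frac12\binom s2-\frac1{2s}\binom s3=\frac{s^2-1}{6}.
\]
We add this over $i$. As in Lemma~\ref{Lem:cube}, the expected distance between the samples is less than $\epsilon$.
\end{proof}

\subsection{Constructions}

\begin{lemma}\label{Lem:euclid}
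For $k\ge2$, a $(k-1)$-dimensional Euclidean domain $W$ is $k$-Helly and has a decision map into $\Oset$.
\end{lemma}
\begin{proof}
Each ordered pair corresponds to an open halfspace of $\R^{k-1}$. If any $k$ members of a set of these halfspaces intersect, then all of them do, by Helly's theorem. The intersection is open, so it contains a point on no bisector. Thus $W$ is $k$-Helly.

For each $R\in W$ choose a point $p_R$ that induces it, and extend linearly to $\ell:\cI_t(W)\to\R^{k-1}$. Let $\eta>0$ be the least distance from any $p_R$ to any bisector. Take a locally finite triangulation of $\R^{k-1}$ with simplices of diameter less than $\eta$, translated so that no vertex lies on a bisector. Label each vertex by the preference it induces. Simplices have at most $k$ vertices, so this gives a simplicial map $\lambda:\R^{k-1}\to\Oset$.

If all of $\sigma$ satisfies $(a,b)$, then $\ell(\sigma)$ lies at depth at least $\eta$ in the corresponding halfspace. Every simplex that meets $\ell(\sigma)$ lies in that halfspace. Hence $\lambda\circ\ell$ is a decision map.
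\end{proof}

\begin{definition}[Block Domain]
Given a partition of $X$ into nonempty blocks $X_1,\dots,X_g$, the \emph{block domain} consists of all preferences that rank $X_i$ above $X_j$ whenever $i<j$.
\end{definition}

\begin{lemma}\label{Lem:block}
Let $W$ be a block domain with $g<m$ blocks, each of size at most $v$. Put $\tau\triangleq\min\{t,m-g\}$ and $w\triangleq\min\{v,t+1\}$. Then $W$ is $v$-Helly. It has a decision map into $\OKT$ if
\[
\epsilon\ge\frac{w\tau}{2}\qquad\text{or}\qquad \epsilon\ge\frac{w\tau}{4}+(w-1)\sqrt{\tau\ln(2\tau)}.
\]
\end{lemma}
\begin{proof}
A set of ordered pairs that is unsatisfiable in $W$ contains either a pair that contradicts the order of the blocks, or a cycle of length at most $v$ inside a block. So $W$ is $v$-Helly.

For $x\in\R^X$, let $N(x)$ be the set of preferences in which $a\succ b$ whenever $x_a>x_b$. Its members are obtained by ordering each class of tied coordinates arbitrarily. If these classes have sizes $s_i$, call $\sum_i(s_i-1)$ the \emph{deficiency} of $x$ and of $N(x)$.

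For each $R\in W$ choose a point $p_R$ with $N(p_R)=\{R\}$, and extend linearly to $\ell:\cI_t(W)\to\R^X$. The points of deficiency greater than $t$ lie in finitely many linear subspaces of codimension $t+1$. Choose the $p_R$ generically, so that any $t+1$ or fewer of them are linearly independent modulo each of these subspaces. Then the image of $\ell$ avoids the subspaces. Ties in the image occur only inside blocks. So each point in the image has deficiency at most $\tau$ and tie classes of size at most $w$.

Let $\mathcal N$ be the family of sets $N(x)$ with $x$ in the image of $\ell$. Let $K$ be the complex of chains in $\mathcal N$ under inclusion. A strict inclusion raises the deficiency, so $\dim K\le\tau$. Cut the simplices of $\cI_t(W)$ into polytopal cells along the preimages of the hyperplanes $x_a=x_b$. On the relative interior of a cell $c$, the map $N\circ\ell$ has a constant value $N(c)$. We have $N(c)\subseteq N(c')$ whenever $c'$ is a face of $c$. Thus $c\mapsto N(c)$ defines a simplicial map from the barycentric subdivision of this cell complex to $K$. Moreover, $N(c)\subseteq U(\sigma)$ whenever $c\subseteq\sigma$.

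It remains to map $K$ continuously to $\OKT$ so that each chain with largest member $N$ lands in $\OKT[N]$. The composite will be a decision map. This can be done one skeleton at a time, provided that each $\OKT[N]$ is $(\tau-1)$-connected.

The diameter of $N$ is $\sum_i\binom{s_i}2\le w\tau/2$. Under the first hypothesis, $\OKT[N]$ is therefore a simplex. Under the second, fix $R\in N$ and choose $S\in N$ uniformly at random. The number of inversions of a uniform permutation of $s$ elements is a sum of independent variables that are uniform on $\{0,\dots,j\}$, for $j\in[s-1]$. So $\KT(R,S)$ is a sum of at most $\tau$ independent variables with values in $[0,w-1]$, and its mean is at most $w\tau/4$. Hoeffding's inequality gives
\[
\Pr[\KT(R,S)>\epsilon]\le e^{-2\ln(2\tau)}<\frac1{2\tau}.
\]
Hence any $2\tau$ members of $N$ are within distance $\epsilon$ of a common member of $N$. Lemma~\ref{Lem:flag} gives the required connectivity.
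\end{proof}

For small $\epsilon$, one family of block domains determines the order of growth. Let $Q_d$ be the block domain on $2d$ alternatives with $d$ blocks of size two. We identify it with $\{0,1\}^d$. Then $\KT$ is the Hamming distance, and $U(\sigma)$ is the smallest subcube containing $\sigma$.

\begin{definition}[Cube Number]
Let $\delta(t,\epsilon)$ be the supremum of the integers $d$ for which $Q_d$ has a decision map into $\OKT$.
\end{definition}

Since $Q_1$ has diameter one, $1\le\delta(t,\epsilon)\le\infty$.

\begin{lemma}\label{Lem:project}
If $W$ has a decision map into $\OKT$ and shatters $d$ pairs, then $Q_d$ has such a map as well. In particular, $Q_d$ has one for every positive integer $d\le\delta(t,\epsilon)$.
\end{lemma}
\begin{proof}
Use $R_z$ and $\pi$ from the proof of Lemma~\ref{Lem:cube}. The assignment $z\mapsto R_z$ embeds $\cI_t(Q_d)$ in $\cI_t(W)$. The vertex map $\pi:L(X)\to Q_d$ does not increase distances, so it induces a simplicial map between the agreement complexes. It also sends $U(\{R_z:z\in\sigma\})$ into $U(\sigma)$. Composing these two maps with the decision map for $W$ proves the first claim. The second follows because $Q_{d'}$ shatters $d$ pairs whenever $d'\ge d$.
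\end{proof}

\begin{definition}[Grid Domain]
For $1\le d\le m/2$, take $d$ blocks of $s=\floor{m/d}$ alternatives in a fixed order, with any remaining alternatives in a fixed order below them. Put $M=\binom s2$. In each block, fix a sequence of $M+1$ orders that leads from one order to its reverse by adjacent swaps. The \emph{grid domain} $G_d$ consists of the $(M+1)^d$ preferences obtained by choosing one term of each sequence.
\end{definition}

\begin{lemma}\label{Lem:grid}
The domain $G_d$ is $2$-Helly. It has a decision map into $\Oset$ if $d<k$, and into $\OKT$ if $d\le\delta(t,\epsilon)$.
\end{lemma}
\begin{proof}
Identify $G_d$ with $\{0,\dots,M\}^d$. Each pair in a block is swapped exactly once, so $\KT$ is the $\ell_1$ distance. An ordered pair is satisfied everywhere, nowhere, or on a set of the form $\{z_i\le c\}$ or $\{z_i>c\}$. It follows that $G_d$ is $2$-Helly, and that $U(\sigma)$ contains every grid point in the bounding box of $\sigma$. Let $\ell:\cI_t(G_d)\to[0,M]^d$ be the linear extension of this identification.

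If $d<k$, triangulate the unit cubes of $[0,M]^d$ compatibly and without new vertices. The result is a subcomplex of $\Oset$, and $\ell$ is a decision map.

Now suppose $d\le\delta(t,\epsilon)$, and let $f_0$ be a decision map for $Q_d$. Subdivide $\cI_t(G_d)$ until the image under $\ell$ of each simplex has $\ell_\infty$ diameter less than one. Label each vertex $x$ by $\lambda(x)=\floor{\ell(x)}$, rounding coordinatewise. For a simplex $\rho$ of the subdivision, let $C_\rho$ be the set of grid points in the bounding box of its labels. This box has sides of length at most one. If $\rho$ lies in an original simplex $\sigma$, then $C_\rho$ lies in the bounding box of $\sigma$, and hence in $U(\sigma)$.

Let $q:G_d\to Q_d$ be reduction modulo two. It maps $C_\rho$ isometrically onto the subcube $U(q\lambda(\rho))$. Extending vertex maps simplicially, define
\[
f|_\rho\triangleq(q|_{C_\rho})^{-1}\circ f_0\circ q\circ\lambda .
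\]
On a face $\rho'$ of $\rho$, the map $f_0\circ q\circ\lambda$ takes values supported on $q(C_{\rho'})$. There the inverses of $q|_{C_\rho}$ and $q|_{C_{\rho'}}$ agree. So the pieces fit together continuously, and $f$ is a decision map.
\end{proof}

\subsection{Main Results}

We can now determine the largest domains for both tasks.

\begin{theorem}[Main: $k$-Set Aggregation]\label{Thm:set}
Let $k\le t$. For every $n$,
\[
\Dset(k)\le\sum_{i=0}^{k-1}\stir{m}{m-i},
\]
with equality if $n>(k+1)t$. If $n>3t$, then $\Dset(k)=\Theta(m^{2k-2})$, with constants depending only on $k$.
\end{theorem}
\begin{proof}
A solvable domain has a decision map by Proposition~\ref{Prop:maps}. By Lemma~\ref{Lem:cube} it shatters no $k$ pairs, so Lemma~\ref{Lem:stirling} gives the upper bound.

For $k=1$, a domain with one preference attains the bound. Let $k\ge2$. If $n>(k+1)t$, then Lemma~\ref{Lem:euclid} and Proposition~\ref{Prop:maps} show that every $(k-1)$-dimensional Euclidean domain is solvable. Equality follows from Theorem~\ref{Thm:GT}. If $n>3t$ and $m\ge2(k-1)$, then $G_{k-1}$ is solvable by Lemma~\ref{Lem:grid} and Proposition~\ref{Prop:maps}, and its size is $\Theta(m^{2k-2})$.
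\end{proof}

\begin{theorem}[Main: $\epsilon$-Approximate Aggregation]\label{Thm:approx}
Let $m\ge t$ and $\epsilon\le t(t+2)/6$. For every $n$,
\[
D_{\KT}(\epsilon)\le\Bigl(80+1152\,\frac{\epsilon}{t}\Bigr)^m .
\]
If in addition $\epsilon\ge t$ and $n>2\epsilon+t$, then
\[
\Bigl(\frac{\epsilon}{6t}\Bigr)^m\le D_{\KT}(\epsilon)\le\Bigl(\frac{1232\,\epsilon}{t}\Bigr)^m .
\]
\end{theorem}
\begin{proof}
Let $W$ be solvable, so that it has a decision map. If $W$ split a set of size $t+1$, then Lemma~\ref{Lem:split} would give $t(t+2)<6\epsilon$. So every split set has size at most $t$.

Consider a split family with sizes $s_i$, and give its $i$th set weight $s_i-1$. Start with each set in its own group, and merge two groups whenever their total weight is at most $t$. At the end, all groups but at most one have weight greater than $t/2$. There are thus at most $2m/t+1\le3m/t$ groups. Applying Lemma~\ref{Lem:split} to each group gives
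\[
\sum_i s_i^2\le m+6\epsilon\cdot\frac{3m}{t}.
\]
With $B$ equal to the right side, $\ceil{4B/m}\le5+72\epsilon/t$. Both upper bounds now follow from Lemma~\ref{Lem:splitcount}.

For the lower bound, let $v=\floor{2\epsilon/t}$. Then $v\ge2$, $v\ge\epsilon/t$, and $v\le(t+2)/3\le m$. Partition $X$ into $g=\ceil{m/v}\le2m/v$ blocks of sizes $m_i\le v$. We have $vt/2\le\epsilon$ and $n>(v+1)t$, so the block domain is solvable by Lemma~\ref{Lem:block} and Proposition~\ref{Prop:maps}. By the convexity of $z\ln z$, its size is
\[
\prod_i m_i!\ \ge\ \prod_i\Bigl(\frac{m_i}{e}\Bigr)^{m_i}\ \ge\ \Bigl(\frac{m}{eg}\Bigr)^m\ \ge\ \Bigl(\frac{v}{2e}\Bigr)^m\ \ge\ \Bigl(\frac{\epsilon}{6t}\Bigr)^m. \qedhere
\]
\end{proof}

\begin{theorem}[Polynomial Versus Exponential Growth]\label{Thm:poly}
Let $n>3t$ and $\delta=\delta(t,\epsilon)$.
\begin{enumerate}
\item If $\delta$ is finite, then $D_{\KT}(\epsilon)=\Theta(m^{2\delta})$, with constants depending only on $\delta$. If $\delta=\infty$, then $D_{\KT}(\epsilon)\ge2^{\floor{m/2}}$.
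\item If $\epsilon\le t/2$, then $2\epsilon-2\sqrt{2\epsilon\ln(4\epsilon)}-1\le\delta\le2\epsilon-1$.
\item If $\epsilon\ge t/2+\sqrt{t\ln(2t)}$, then $\delta=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $\delta$ is finite. By Lemma~\ref{Lem:project}, a solvable domain shatters no $\delta+1$ pairs. Lemma~\ref{Lem:stirling} gives $D_{\KT}(\epsilon)\le E(m,\delta)$, and this holds for every $n$. For $n>3t$ and $m\ge2\delta$, Lemma~\ref{Lem:grid} and Proposition~\ref{Prop:maps} show that $G_\delta$ is solvable. Its size is $\Theta(m^{2\delta})$. If $\delta=\infty$, we use $G_{\floor{m/2}}$ instead. This proves (1).

If $2\epsilon\le t$, then Lemma~\ref{Lem:cube} shows that $Q_{2\epsilon}$ has no decision map. So $\delta\le2\epsilon-1$ by Lemma~\ref{Lem:project}. Let $d=\floor{2\epsilon-2\sqrt{2\epsilon\ln(4\epsilon)}}$; we may assume $d\ge1$. Since $d\le2\epsilon$, we have $\epsilon\ge d/2+\sqrt{d\ln(2d)}$. Lemma~\ref{Lem:block} applies to $Q_d$ with $w=2$ and $\tau\le d$, which proves (2). Under the hypothesis of (3), the same lemma applies to every $Q_d$, because $\tau\le t$.
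\end{proof}

We close with two consequences. The first transfers the bounds to the other metric.

\begin{corollary}[Spearman Footrule]
If $m\ge t$, $2t\le\epsilon\le t(t+2)/6$, and $n>2\epsilon+t$, then $D_{\SF}(\epsilon)=(\Theta(\epsilon/t))^m$. If $\epsilon\le t/2$, then $D_{\SF}(\epsilon)\le E(m,2\epsilon-1)$ for every $n$.
\end{corollary}
\begin{proof}
The inequalities $\KT\le\SF\le2\KT$ of Diaconis and Graham \cite{dg} give $D_{\SF}(\epsilon)\le D_{\KT}(\epsilon)$, and also $D_{\SF}(\epsilon)\ge D_{\KT}(\floor{\epsilon/2})$ for $\epsilon\ge2$. Apply Theorem~\ref{Thm:approx} and the upper bound in the proof of Theorem~\ref{Thm:poly}.
\end{proof}

The second explains the ranges of $k$ and $\epsilon$ in the main theorems. The hypothesis $k\le t$ cannot be relaxed, and the hypothesis $\epsilon\le t(t+2)/6$ cannot be relaxed by more than a factor of $3/2+o(1)$ as $t\to\infty$.

\begin{corollary}[Limits of the Upper Bounds]\label{Cor:full}
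Let $n>(m+1)t$. Then $\Dset(k)=m!$ for $k>t$, and $D_{\KT}(\epsilon)=m!$ for $\epsilon\ge t(t+1)/4+t\sqrt{t\ln(2t)}$.
\end{corollary}
\begin{proof}
The full domain is a block domain with one block, so it is $m$-Helly. For $k>t$, the inclusion $\cI_t(L(X))\subseteq\Oset$ is a decision map. For the second claim, use Lemma~\ref{Lem:block} with $w\le t+1$ and $\tau\le t$. Proposition~\ref{Prop:maps} then gives both algorithms.
\end{proof}

\section{Related Work}\label{Sec:Related}

The closest work is that of Wood, Mendes, and Pulaj \cite{wmp}, who defined both tasks. On the full domain with $n\le(m+1)t$, they rule out asynchronous algorithms for $k<\min\{m,n\}$ and for Kendall tau distance $\epsilon<\floor{m^2/4}$. They do not consider the size of solvable domains. Melnyk, Wang, and Wattenhofer \cite{mww} had earlier used the same validity condition for synchronous Byzantine agreement on rankings.

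In voting theory, the corresponding extremal problem concerns Condorcet domains \cite{fishburn}. Raz \cite{raz} proved that their size is at most exponential, and recent constructions appear in \cite{karpov}. Cibulka and Kyn\v{c}l \cite{ck} studied families in which no $s$ alternatives occur in all $s!$ orders. They showed that these can be superexponential for every $s\ge4$. An exponential bound such as Theorem~\ref{Thm:approx} therefore cannot come merely from excluding full domains on $t+1$ alternatives. This is why we use split sets.

On the distributed side, the preliminary round in Proposition~\ref{Prop:maps} adapts the safe areas of Mendes and Herlihy \cite{mh} and their extension to abstract convexity by Nowak and Rybicki \cite{nr}. Rybicki and Verbitsky \cite{rv} and Albert and Rajsbaum \cite{ar} recently gave topological criteria for approximate agreement on a given graph or complex. Our question instead optimizes over all input domains.

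Bendersky and Grbi\'c \cite{bg} used the criterion of Lemma~\ref{Lem:flag} to bound the connectivity of Vietoris--Rips complexes of hypercubes, and the last step of Lemma~\ref{Lem:block} follows their idea. Lemma~\ref{Lem:cube} is a standard cubical degree argument. Chase, Moran, and Yehudayoff \cite{cmy} use a similar one to bound the list size of replicable learners in terms of VC dimension.

\section{Conclusion}

We have measured how much freedom asynchronous agreement leaves to the voters. With enough processes and $k\le t$, a budget of $k$ distinct decisions allows exactly as many preferences as a generic spatial model in dimension $k-1$. A budget of $\epsilon$ inversions allows polynomially many preferences up to about $\epsilon=t/2$. Between $t$ and $t^2/6$, it allows $\log_2(\epsilon/t)+O(1)$ bits per alternative, provided that $m\ge t$ and $n>2\epsilon+t$.

Several questions remain. For large $n$, growth passes from exponential to factorial between roughly $t^2/6$ and $t^2/4$. We do not know where this happens, or whether intermediate growth rates occur. We also do not know the exact cube number. Finally, for $3t<n\le(k+1)t$, Theorem~\ref{Thm:set} gives only the order of $\Dset(k)$. Finding its exact value may require combining cyclic profiles with the topological obstruction used here.

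\end{document}
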